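# Connectedness and homotopy types of efficient frontiers in explicitly cone-quasiconvex set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** For the standard ordering cone of $\mathbb R^n$, Popovici proved that explicitly quasiconvex set-valued problems satisfying a selection condition are Pareto reducible and, under compactness assumptions, have contractible efficient frontiers. We study the same hypotheses for an arbitrary closed, pointed, solid convex cone in a normed space. The efficient frontier is then arcwise connected and locally arcwise connected, and the efficient solution set is connected. For Lorentz cones, the frontier can have the homotopy type of any connected compact polyhedron. Among semialgebraic cones, each of Popovici's conclusions holds for all such problems exactly when the cone is polyhedral. We also show that, for every closed pointed solid convex cone in $\mathbb R^n$, a nonempty simply shaded set with compact sections has an efficient frontier with the Čech cohomology of a point.

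**Keywords** Explicit cone-quasiconvexity · Set-valued optimization · Arcwise connectedness · Homotopy type · Pareto reducibility

**Mathematics Subject Classification:** 90C29 · 26E25 · 54D05

## 1 Introduction

The efficient frontier of a closed convex set with compact sections is contractible. This was proved by Peleg (1972) for the standard ordering cone and extended to general cones by Luc (1985). Makarov and Rachkovski (2001) studied arcwise connectedness for compact convex sets in infinite dimensions, and Ginchev (2011) adapted their method to certain nonconvex sets.

The corresponding questions for explicitly quasiconvex criteria go back to Schaible (1985). Connectedness was established by Daniilidis et al. (1997) for three criteria and by Benoist (1998) for finitely many. Benoist (2003) then obtained contractibility for the simply shaded sets of Benoist and Popovici (2000), which Popovici (2005) related to Pareto reducibility.

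Our starting point is the paper of Popovici (2007). It defines explicit quasiconvexity for set-valued maps and general ordering cones, but its structural results are proved only for $\mathbb R^n_+$. They assume that any two points of the graph can be joined by a suitable upper semicontinuous selection along a segment. Related later work concerns arcwise cone-quasiconvex functions (La Torre and Popovici, 2010) and polyhedral cones (Günther and Popovici, 2019).

We ask what this selection condition, together with Popovici's compactness assumptions, implies for an arbitrary closed, pointed, solid convex cone. Our main results (Theorems 5.1 and 5.2) give a complete answer for finite homotopy types. The efficient frontier is always arcwise connected and locally arcwise connected, even in infinite dimensions, and every connected compact polyhedron is homotopy equivalent to such a frontier. Thus Schaible's connectedness question has a positive answer for this whole class, while contractibility depends on the cone. In $\mathbb R^n$, contractibility holds for polyhedral cones, and there are counterexamples for every cone with uncountably many extreme rays (Theorem 5.3).

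In Sect. 2 we prove the connectedness theorem in the outcome space, without coordinates or scalarization. Section 3 treats simply shaded sets in $\mathbb R^n$ and proves a cohomological form of Benoist's theorem for general cones. Section 4 constructs noncontractible frontiers, and Sect. 5 derives the results on set-valued problems.

## 2 Weakly shaded sets

Throughout, $Y\ne\{0\}$ is a real normed space and $C\subset Y$ is a closed convex cone with $C\cap(-C)=\{0\}$ and $\operatorname{int}C\neq\emptyset$. We fix $e\in\operatorname{int}C$. We write $y\le y'$ if $y'-y\in C$, and $y<y'$ if $y'-y\in\operatorname{int}C$.

For a nonempty set $A\subset Y$, the *section* of $A$ at $y$ is $A(y):=A\cap(y-C)$. The efficient and weakly efficient frontiers are
$$\operatorname{Min}A:=\{a\in A\mid A(a)=\{a\}\},\qquad \operatorname{WMin}A:=A\setminus(A+\operatorname{int}C).$$
Note that $\operatorname{int}(A+C)=A+\operatorname{int}C$ and $\operatorname{Min}(A+C)=\operatorname{Min}A$.

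**Lemma 2.1** *Assume that all sections of $A$ are compact.*

(a) *For every $a\in A$ there is $m\in\operatorname{Min}A$ with $m\le a$.*

(b) *If a closed set meets $A(y+\delta e)$ for every $\delta>0$, then it meets $A(y)$.*

(c) *The set $A+C$ is closed, and $y\mapsto\operatorname{diam}A(y)$ is upper semicontinuous on it.*

*Proof* By compactness, every chain in $A(a)$ has a lower bound in $A(a)$, so Zorn's lemma gives (a). The compact sets $A(y+\delta e)$ decrease to $A(y)$ as $\delta\downarrow0$, which gives (b). By (b), any open set containing $A(y)$ contains some $A(y+\delta e)$. It therefore contains $A(w)$ for all $w$ in the neighborhood $y+\delta e-\operatorname{int}C$ of $y$. Applying this to the empty set when $A(y)=\emptyset$, and to the $\varepsilon$-neighborhoods of $A(y)$ otherwise, gives (c). □

**Definition 2.1** A nonempty set $A\subset Y$ is *weakly shaded* if, for all $y\in A+\operatorname{int}C$, $a\in A(y)$ and $\delta>0$, there is $a'\in A$ such that
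$$a'<y\qquad\text{and}\qquad a'<a+\delta e.$$

*Remark 2.1* Suppose that $C$ is the epigraph of a norm and $A=M\times\{0\}$ with $M$ closed. Then Definition 2.1 becomes the ball-completeness of $M$, whose relation to connectedness was studied by Alimov and Tsar'kov (2022). In that case the frontier is closed. In general it need not be, and Step 2 below deals with this difficulty.

**Theorem 2.1** *Let $A\subset Y$ be weakly shaded with compact sections. Then $\operatorname{Min}A\cap(y_0-\operatorname{int}C)$ is nonempty and arcwise connected for every $y_0\in A+\operatorname{int}C$. Moreover, $\operatorname{Min}A$ is arcwise connected and locally arcwise connected.*

*Proof* Put $M:=\operatorname{Min}A$ and $M_0:=M\cap(y_0-\operatorname{int}C)$. By Lemma 2.1(a), $M_0\ne\emptyset$. Suppose that $M_0$ is the disjoint union of two nonempty relatively open sets $M_1,M_2$. Define
$$U_i:=M_i+\operatorname{int}C,\qquad Z_i:=\operatorname{cl}U_i,\qquad \Gamma:=\{z\in Z_1\cap Z_2\mid z<y_0\}.$$
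Then $M_i\subset Z_i$ and $Z_i+\operatorname{int}C\subset U_i$. Also, $y_0-\delta e\in\Gamma$ for small $\delta>0$.

If $z\in Z_i$, then $A(z+\delta e)$ meets $M_i$ for every $\delta>0$. Lemma 2.1(b) gives
$$A(z)\cap\operatorname{cl}M_i\neq\emptyset\quad\text{for all }z\in Z_i.\tag{1}$$
Since $A(m)=\{m\}$ for $m\in M$, it follows that
$$M_1\cap Z_2=M_2\cap Z_1=\emptyset.\tag{2}$$

*Step 1. For all $z\in\Gamma$, $\delta>0$ and $i\in\{1,2\}$, there is $w\in\Gamma$ with $w\le z+\delta e$ and $A(w)\subset Z_i$.*

We may assume that $i=1$ and $z+\delta e<y_0$. We have $z+\delta e\in U_1\cap U_2$, so there is $m\in M_1$ with $m<z+\delta e$. Let $w$ be the first point of $Z_2$ on the segment from $m$ to $z+\delta e$. By (2), $w\ne m$. Hence $m<w\le z+\delta e$ and $w\in\Gamma$. Moreover $w\notin U_2$, because $U_2$ is an open subset of $Z_2$.

Let $a\in A(w)$ and $\eta>0$. By Definition 2.1 and Lemma 2.1(a), there is $m'\in M$ with $m'<w$ and $m'<a+\eta e$. Then $m'\in M_0$, and $m'\notin M_2$ because $w\notin U_2$. Thus $a+\eta e\in U_1$. Letting $\eta\downarrow0$ gives $a\in Z_1$.

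*Step 2. If $\Gamma$ meets $y-\operatorname{int}C$ and $\varepsilon>0$, then there is $z\in\Gamma$ with $z<y$ and $\operatorname{diam}A(z)<2\varepsilon$.*

By Step 1 there is $w\in\Gamma$ with $w<y$ and $A(w)\subset Z_1$. By (1), the compact set $A(w)\cap Z_1\cap Z_2$ is nonempty. Let $a$ be one of its efficient points. Then $a\in\Gamma$, $a<y$, and
$$A(a)\cap Z_1\cap Z_2=\{a\}.\tag{3}$$
Suppose that the claim is false. Then the closed set $E:=\{b\in Y\mid\|b-a\|\ge\varepsilon\}$ meets $A(z)$ for every $z\in\Gamma$ with $z<y$.

Fix $\delta>0$ with $a+\delta e<y$. Step 1 gives $w_\delta\in\Gamma$ with $w_\delta\le a+\delta e$ and $A(w_\delta)\subset Z_1$. For every $\eta>0$ with $w_\delta+\eta e<y$, Step 1 also gives $w'\in\Gamma$ with $w'\le w_\delta+\eta e$ and $A(w')\subset Z_2$. Since $A(w')$ meets $E$, the section $A(w_\delta+\eta e)$ meets $Z_2\cap E$.

By Lemma 2.1(b), $A(w_\delta)$ meets $Z_2\cap E$. As $A(w_\delta)\subset Z_1$, we obtain
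$$A(a+\delta e)\cap Z_1\cap Z_2\cap E\ne\emptyset .$$
This holds for all small $\delta>0$. By Lemma 2.1(b) again, $A(a)$ meets $Z_1\cap Z_2\cap E$, contradicting (3).

*Step 3. The set $M_0$ is connected.*

Starting from $y_0$, Step 2 and Lemma 2.1(c) give inductively $z_k\in\Gamma$ and $y_k=z_k+\delta_ke$, with $\delta_k>0$, such that
$$y_k<y_{k-1},\qquad\operatorname{diam}A(y_k)<1/k.$$
The compact sets $A(y_k)$ are nested, and by (1) each meets both $Z_1$ and $Z_2$. Their intersection is therefore a single point $m\in Z_1\cap Z_2$. Since $A(m)\subset A(y_k)$ for all $k$, we have $m\in M_0$. This contradicts (2).

*Step 4. Arcwise connectedness.*

For $m\in M$, the sets $M\cap(m+\delta e-\operatorname{int}C)$, $\delta>0$, are connected by Step 3. By Lemma 2.1(c), they form a neighborhood base at $m$ in $M$. Hence $M_0$ is locally connected. The same lemma shows that
$$M_0=\{a\in A(y_0)\mid a<y_0,\ \operatorname{diam}A(a)<1/k\text{ for all }k\in\mathbb N\}$$
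is a $G_\delta$ subset of a compact metric space, so it is completely metrizable.

By the Mazurkiewicz–Moore–Menger theorem, a connected, locally connected, completely metrizable space is arcwise connected (Kuratowski, 1968, §50). This proves the first assertion, and with it the local arcwise connectedness of $M$. Finally, $M$ is the increasing union of the sets $M\cap(ke-\operatorname{int}C)$, $k\in\mathbb N$. □

## 3 Simply shaded sets

In this section and the next, $Y=\mathbb R^n$ with $n\ge2$. We fix a linear functional $\ell$ that is positive on $C\setminus\{0\}$. Order intervals are now compact, so $A+C$ has compact sections whenever $A$ does.

A set $Z$ is *upward* if $Z+C=Z$. Its weakly efficient frontier $\Sigma:=\operatorname{WMin}Z=Z\setminus\operatorname{int}Z$ is *radiant* if $z+\mathbb R_+(z'-z)\subset\Sigma$ whenever $z,z'\in\Sigma$ and $z\le z'$. A closed upward set with radiant $\Sigma$ is *simply shaded*. Every point of $Z$ lying below a point of $\Sigma$ belongs to $\Sigma$. Hence radiance implies
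$$z\in\Sigma,\quad c\in C,\quad z-c\in Z\quad\Longrightarrow\quad z+\mathbb R_+c\subset\Sigma.\tag{4}$$

A *face* of $C$ is a nonempty convex subcone $\Phi$ such that $0\le c\le c'\in\Phi$ implies $c\in\Phi$. A proper face $\Phi\ne C$ misses $\operatorname{int}C$, so that
$$(\Phi-C)\cap\operatorname{int}C=\emptyset.\tag{5}$$
For a proper face, put $C_\Phi:=C-\Phi$ and
$$\operatorname{Min}_\Phi A:=\{a\in A\mid A\cap(a-C_\Phi)\subset a+C_\Phi\}.$$
When $C=\mathbb R^n_+$, the cones $C_\Phi$ are exactly those obtained by retaining a nonempty subset of the criteria. The next result is due to Popovici (2005) in that case.

**Proposition 3.1** *If $\operatorname{WMin}(A+C)$ is radiant, then $\operatorname{WMin}A=\bigcup_\Phi\operatorname{Min}_\Phi A$, where $\Phi$ ranges over the proper faces of $C$.*

*Proof* The inclusion $\supset$ follows from (5). Let $a\in\operatorname{WMin}A$ and $\Sigma:=\operatorname{WMin}(A+C)$. Choose a face $\Phi$ of largest dimension such that $a+\Phi\subset\Sigma$. This face is proper.

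Suppose that $a'=a-c+f\in A$, where $c\in C$ and $f\in\Phi$. Applying (4) at the points of $a+f+\Phi$ gives $a+f+\Phi+\mathbb R_+c\subset\Sigma$. Therefore the face
$$\Phi':=C\cap(\Phi+\mathbb R_+c-C)$$
satisfies $a+\Phi'\subset\Sigma$. It contains $\Phi$ and $c$, so maximality gives $c\in\Phi$. Hence $a'-a\in C_\Phi$, and $a\in\operatorname{Min}_\Phi A$. □

**Proposition 3.2** *Let $C$ be polyhedral and $A$ weakly shaded. Then $\operatorname{WMin}(A+C)$ is radiant. If $A$ also has compact sections, then $\operatorname{Min}A$ is contractible.*

*Proof* Write $C=\{y\mid p_j(y)\ge0,\ j=1,\dots,k\}$ with nonzero linear functionals $p_j$, and put $Z:=A+C$. If radiance fails, there are $z\le z'$ in $\operatorname{WMin}Z$ and $t>1$ with $y:=z+t(z'-z)\in\operatorname{int}Z$.

Choose $\delta>0$ such that $p_j(z+\delta e)<p_j(z')$ whenever $p_j(z)<p_j(z')$. For the other indices we have $p_j(y)=p_j(z')$. Definition 2.1, applied to a point of $A(z)$, gives $a'\in A$ with $a'<y$ and $a'<z+\delta e$. Thus $a'<z'$, a contradiction.

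For the second assertion, let $T:\mathbb R^N\to\mathbb R^n$ be the linear map sending the canonical basis to a finite set of nonzero generators of $C$. Then $T$ is surjective, hence open, and $\ker T\cap\mathbb R^N_+=\{0\}$. It follows that $T^{-1}(Z)$ is simply shaded with compact sections for the cone $\mathbb R^N_+$. Its efficient frontier is
$$T^{-1}(\operatorname{Min}A)\cong\operatorname{Min}A\times\ker T.$$
By Theorem 4.2 of Benoist (2003), a nonempty simply shaded set with compact sections for the standard cone has a contractible efficient frontier. Hence the factor $\operatorname{Min}A$ is contractible. □

A function $g:\mathbb R^n\to\mathbb R$ is called *topical* if it is increasing for $\le$ and $g(y+te)=g(y)+t$ for all $y$ and $t$. Such a function is continuous, and the quotient map $\pi:\mathbb R^n\to\mathbb R^n/\mathbb Re$ restricts to a homeomorphism of $\{g=0\}$ onto $\mathbb R^n/\mathbb Re$. If $Z$ is closed and upward, with $\emptyset\ne Z\ne\mathbb R^n$, then
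$$\theta_Z(y):=\max\{t\in\mathbb R\mid y-te\in Z\}$$
is topical, $Z=\{\theta_Z\ge0\}$ and $\operatorname{int}Z=\{\theta_Z>0\}$ (cf. Gerth and Weidner, 1990).

We use three facts about Čech cohomology with integer coefficients (Spanier, 1966, Chap. 6, Sects. 6 and 9).

- *Tautness.* The cohomology of a subset of a metric space is the direct limit of the cohomologies of its open neighborhoods.
- *The Vietoris–Begle theorem.* A continuous surjection between compact metrizable spaces with contractible fibers induces an isomorphism in cohomology.
- *Duality.* If $N$ is closed in an open set $\Omega\subset\mathbb R^d$, then $H_k(\Omega,\Omega\setminus N)\cong\check H_c^{d-k}(N)$. Here $\check H_c^*(N)$ is the reduced cohomology of the one-point compactification $N^+$.

**Theorem 3.1** *Let $Z\subset\mathbb R^n$ be nonempty and simply shaded, with compact sections. Then $\operatorname{Min}Z$ is arcwise connected, locally arcwise connected, and has the Čech cohomology of a point. The same holds for $\operatorname{Min}Z\cap(y-\operatorname{int}C)$ for every $y\in\operatorname{int}Z$.*

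*Proof* Let $z\in Z$ and $z\le y\in\operatorname{int}Z$. By radiance, $z+t(y-z)\in\operatorname{int}Z$ for all $t\in\,]0,1]$. Taking $t$ small shows that $Z$ is weakly shaded, so Theorem 2.1 gives the connectedness assertions.

Put $M:=\operatorname{Min}Z$ and $\Sigma:=\{\theta_Z=0\}\cong\mathbb R^{n-1}$. Fix $y\in\operatorname{int}Z$ and let $\Omega:=\Sigma\cap(y-\operatorname{int}C)$. This bounded open subset of $\Sigma$ is contractible, by the homotopy
$$(z,t)\mapsto w-\theta_Z(w)e,\qquad w=(1-t)z+ty.$$

Let $O\subset\Omega$ be an open neighborhood of $M\cap\Omega$, and define
$$N:=\Omega\cap\big((\Omega\setminus O)+C\big).$$
Then $M\cap\Omega\subset\Omega\setminus N\subset O$. For $y'<y$, the section
$$N(y')=\Sigma(y')\cap\big((\Sigma(y')\setminus O)+C\big)$$
is compact. In particular, $N$ is closed in $\Omega$. We show that $\check H_c^*(N)=0$.

Let $\Lambda:=\{c\in C\mid\ell(c)=1\}$, a compact convex set, and put
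$$E(z):=\{c\in\Lambda\mid z+\mathbb R_+c\subset\Sigma\},\qquad \widehat N:=\{(z,c)\mid z\in N,\ c\in E(z)\}.$$
The set $\widehat N$ is closed in $N\times\Lambda$. A point $z\in N$ is not efficient, so $z-sc_0\in Z$ for some $c_0\in\Lambda$ and $s>0$. By (4), $c_0\in E(z)$. If $c\in E(z)$ and $t\ge0$, then (4) applied at $z+tc$ gives
$$z+tc+\mathbb R_+c_0\subset\Sigma.$$
Thus $E(z)$ is star-shaped with respect to $c_0$. The projection $p:\widehat N\to N$ is therefore a proper surjection with contractible fibers. By the Vietoris–Begle theorem, its extension $p^+:\widehat N^+\to N^+$ induces an isomorphism in cohomology.

Choose $T>0$ such that $\ell(z)+T>\ell(y)$ for all $z\in\Omega$. Define $h:\widehat N^+\times[0,T]\to N^+$ by $h(z,c,t):=z+tc$ when $z+tc<y$, and by $h:=\infty$ elsewhere. The set on which $h\ne\infty$ is open, and $h$ is continuous there. Every compact set $Q\subset N$ lies in some $N(y')$ with $y'<y$. Hence $h^{-1}(Q)$ is a closed subset of the compact set $p^{-1}(N(y'))\times[0,T]$. It follows that $h$ is continuous. It is a homotopy from $p^+$ to a constant map, so $\check H_c^*(N)=0$.

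By duality and the contractibility of $\Omega$, the open set $\Omega\setminus N$ has the homology, and hence the cohomology, of a point. Such sets form a neighborhood base of $M\cap\Omega$, and tautness gives the assertion for this set.

Finally, let $O\subset\Sigma$ be an open neighborhood of $M$. Then $\Sigma\setminus((\Sigma\setminus O)+C)$ lies between $M$ and $O$. By the preceding argument with $y=ke$, $k$ large, it is an increasing union of open sets with the homology of a point. It therefore has the homology of a point, and tautness applies again. □

## 4 Noncontractible efficient frontiers

**Definition 4.1** A nonempty set $A\subset Y$ *has descent paths* if, whenever $v,v'\in A$, $v\le y$ and $v'<y$, there is a continuous map $\varphi:[0,1]\to A$ such that
$$\varphi(0)\le v,\qquad\varphi(1)=v',\qquad\varphi(t)<y\quad\text{for all }t\in\,]0,1].$$

Our first construction uses the Lorentz cone
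$$L^{d+1}:=\{(p,s)\in\mathbb R^d\times\mathbb R\mid\|p\|\le s\},$$
where the norm is Euclidean. It produces subsets of a sphere that meet every open cap in a connected set. This is the spherical two-piece property of Banchoff (1970).

**Theorem 4.1** *Let $K$ be a nonempty connected compact polyhedron. For some $d\ge2$ there is a set $M\subset\mathbb R^d$, the intersection of the unit sphere $\mathbb S$ with a convex polyhedron, such that $M$ is homotopy equivalent to $K$ and $A:=M\times\{0\}$ has descent paths for $C=L^{d+1}$. Moreover, $\operatorname{Min}A=A$.*

*Proof* The last assertion is immediate. If $K$ is contractible, take a singleton for $M$. Assume from now on that it is not.

*Step 1. A complementary complex of codimension two.*

Triangulate $K$. If two nonadjacent vertices have a common neighbor, add the missing edge and the triangle on these three vertices. This preserves the homotopy type. Since $K$ is connected, we may repeat the operation until any two vertices are adjacent.

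Let $d+1$ be the number of vertices. Then $d\ge2$, and $K$ is a subcomplex of the boundary of a $d$-simplex. We identify this boundary with $\mathbb S$ by radial projection from the barycenter. Let $\Delta$ be the full subcomplex of its barycentric subdivision spanned by the barycenters of the faces not in $K$. Then $\mathbb S\setminus|\Delta|$ deformation retracts onto $K$ (Munkres, 1984, Lemma 70.1).

A simplex $\sigma$ of $\Delta$ corresponds to a chain of faces having between $3$ and $d$ vertices. Hence
$$\dim E_\sigma\le d-2,\qquad\text{where }E_\sigma:=\operatorname{span}\sigma.\tag{6}$$

*Step 2. Definition of $M$.*

By a *$\sigma$-cap* we mean a set $\{x\in\mathbb S\mid\langle x,z\rangle\ge r\}$ with $0<r<1$, whose center $z$ lies in the relative interior of $\sigma$. We choose finitely many caps such that:

(i) their interiors in $\mathbb S$ cover $|\Delta|$;

(ii) a chosen $\sigma$-cap meets only those simplices of $\Delta$ that contain $\sigma$, and its intersection with $E_\sigma$ lies in $\sigma$;

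(iii) a chosen $\sigma$-cap meets a chosen $\tau$-cap only if $\sigma\subset\tau$ or $\tau\subset\sigma$.

This is done by induction on the dimension. Suppose that the $(k-1)$-skeleton has been covered. The uncovered part of each $k$-simplex $\sigma$ is a compact subset of its relative interior. It is disjoint from every simplex not containing $\sigma$. By (ii), it is also disjoint from every earlier $\tau$-cap with $\tau\not\subset\sigma$. These finitely many disjoint compact sets can therefore be covered by the interiors of finitely many small caps centered in them, preserving (ii) and (iii).

Let $(z_j,r_j)$ be the parameters of the chosen caps, and put
$$M:=\{x\in\mathbb S\mid\langle x,z_j\rangle\le r_j\text{ for all }j\}.$$

*Step 3. The set $M$ is a deformation retract of $\mathbb S\setminus|\Delta|$.*

List the simplices $\sigma_1,\dots,\sigma_l$ of $\Delta$ in order of nondecreasing dimension. Let $W_i$ be obtained from $\mathbb S\setminus|\Delta|$ by removing the interiors of the caps chosen for $\sigma_1,\dots,\sigma_i$. Thus $W_0=\mathbb S\setminus|\Delta|$ and $W_l=M$. We deform $W_{i-1}$ onto $W_i$, assuming that $\sigma:=\sigma_i$ has at least one cap.

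Let $\mu(x)$ be the maximum of $\langle x,z_j\rangle/r_j$ over the chosen $\sigma$-caps. Points with $\mu(x)\le1$ stay fixed. If $x\in W_{i-1}$ and $\mu(x)\ge1$, write $x=p+q$ with $p\in E_\sigma$ and $q\perp E_\sigma$. Then $p\ne0$, and (ii) gives $q\ne0$ and $p/\|p\|\in\sigma$. Move $x$ along
$$x_\lambda:=\lambda p+\sqrt{1-\lambda^2\|p\|^2}\;\frac q{\|q\|},$$
with $\lambda$ decreasing linearly from $1$ to $1/\mu(x)$. Since $\mu(x_\lambda)=\lambda\mu(x)$, this continuous motion stays in the union of the $\sigma$-caps and ends in $\{\mu=1\}$.

It remains to check that $x_\lambda\in W_{i-1}$. If $x_\lambda$ lies in an earlier cap, with parameters $(z_j,r_j)$, then $z_j\in E_\sigma$ by (iii). Hence $\langle x_\lambda,z_j\rangle=\lambda\langle x,z_j\rangle\le r_j$, so $x_\lambda$ is not interior to that cap. If $x_\lambda$ lay in a simplex $\tau$ of $\Delta$, then $\tau\supset\sigma$ by (ii). But
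$$x=\kappa x_\lambda+(1-\kappa\lambda)p,\qquad\kappa:=\frac{\|q\|}{\sqrt{1-\lambda^2\|p\|^2}}\in\,]0,1].$$
Thus $x$ would be a nonnegative combination of points of $\tau$, and so $x\in\tau$. This is impossible because $x\notin|\Delta|$.

*Step 4. Descent paths.*

Let $m,m'\in M$ and $y=(p,s)$ satisfy $(m,0)\le y$ and $(m',0)<y$. Put $b:=(1+\|p\|^2-s^2)/2$. For $x\in\mathbb S$, the relations $(x,0)\le y$ and $(x,0)<y$ mean $\langle p,x\rangle\ge b$ and $\langle p,x\rangle>b$, respectively.

By (iii), the centers of the chosen caps containing $m$, if there are any, lie in one simplex of $\Delta$. By (6), there is a unit vector $u$ orthogonal to $p$ and to all these centers. We may assume that $\langle u,m\rangle\ge0$. Define
$$x_t:=(1-t)m+tm',\qquad \psi(t):=x_t+\Big(\sqrt{\langle u,x_t\rangle^2+1-\|x_t\|^2}-\langle u,x_t\rangle\Big)u.$$
Then $\psi$ is a continuous path in $\mathbb S$ with $\psi(0)=m$. For each constraint active at $m$ we have $\langle\psi(t),z_j\rangle=\langle x_t,z_j\rangle\le r_j$. Thus $\psi(t)\in M$ for small $t$. Moreover,
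$$\langle p,\psi(t)\rangle=\langle p,x_t\rangle>b\qquad\text{for }t>0.$$

These short arcs show that $A$ is weakly shaded. By Theorem 2.1, $A\cap(y-\operatorname{int}C)$ is arcwise connected, so each arc can be continued within this set to $(m',0)$. □

The second construction works for a prescribed cone.

**Lemma 4.1** *If $C\subset\mathbb R^n$ has uncountably many extreme rays, then $C+\mathbb Rc$ is not closed for some extreme ray $\mathbb R_+c$.*

*Proof* If $\mathbb R_+c$ is extreme, the lineality space of $C+\mathbb Rc$ is $\mathbb Rc$. If this cone is closed, its dual $C^*\cap c^\perp$ has dimension $n-1$, so it is a facet of the dual cone $C^*$. Distinct rays give distinct facets. There are only countably many facets, since their relative interiors are disjoint nonempty open subsets of the boundary of $C^*$. □

**Theorem 4.2** *Suppose that $C\subset\mathbb R^n$ has an extreme ray $\mathbb R_+c$ for which $C+\mathbb Rc$ is not closed. Then there is a compact set $A$ with descent paths such that:*

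(a) *$\operatorname{Min}A$ retracts onto a topological $(n-2)$-sphere;*

(b) *$c\in\operatorname{WMin}A$, but $c\notin\operatorname{Min}_\Phi A$ for every proper face $\Phi$ of $C$.*

*Proof* *Step 1. An arc issuing from the origin.*

Choose $u\in\operatorname{cl}(C+\mathbb Rc)\setminus(C+\mathbb Rc)$. For $s>0$ we have $u+se\in\operatorname{int}C+\mathbb Rc$. Hence
$$\rho(s):=\min\{t\in\mathbb R\mid u+se+tc\in C\}$$
is finite, and $u+se+tc\in\operatorname{int}C$ for $t>\rho(s)$. The function $\rho$ is convex and nonincreasing. It tends to $+\infty$ as $s\downarrow0$, because $u\notin C+\mathbb Rc$.

Choose $s_0>0$ with $\rho(s_0)>0$, and define a continuous arc on $[0,s_0]$ by
$$h(0):=0,\qquad h(s):=-\frac{1+s}{\rho(s)}\,(u+se).$$
For $0<s\le s_0$ we have
$$h(s)\not\le c,\qquad h(s)<\lambda c\quad\text{whenever }\lambda>1+s.\tag{7}$$
Put $\beta:=\ell(c)+1$ and $D:=[0,1]c$, and consider the closed upward set
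$$Z_0:=\big(h([0,s_0])+C\big)\cup\{\ell\ge\beta\}.$$
By (7) and extremality, $Z_0\cap(c-C)=D$. In particular, $Z_0$ misses $c-\operatorname{int}C$.

*Step 2. A hypersurface on which only the points of $D$ are comparable.*

The function $\gamma(y):=\min\{t\mid y\le te\}$ is topical and positive on $C\setminus\{0\}$. Put $g_-:=\theta_{Z_0}$ and $g_+(y):=\gamma(y-c)$. By Step 1, $g_-\le g_+$. For a dense sequence $(z_k)_{k\ge1}$ in $\mathbb R^n$, define
$$g_k(y):=\min\{g_+(y),\ g_-(z_k)+\gamma(y-z_k)\},\qquad g:=\sum_{k\ge1}2^{-k}g_k.$$
These functions are topical and lie between $g_-$ and $g_+$. Hence $g\ge0$ on $Z_0$ and $g=0$ on $D$. We claim that
$$z\le z',\quad z\ne z',\quad g(z)=g(z')=0\quad\Longrightarrow\quad z,z'\in D.\tag{8}$$
Indeed, monotonicity forces $g_k(z)=g_k(z')$ for every $k$. Passing to a subsequence with $z_k\to z$, we obtain
$$g_-(z)=\min\{g_+(z'),\ g_-(z)+\gamma(z'-z)\}.$$
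As $\gamma(z'-z)>0$, this gives $g_-(z)=g_+(z')$. Both numbers vanish, since $g_-(z)\le0\le g_+(z')$. Thus $z\in Z_0$ and $z'\le c$, which proves (8).

*Step 3. The set $A$ and its frontier.*

Give $\mathbb R^n/\mathbb Re$ a Euclidean norm. Let $Q\subset\{g=0\}$ be the set projecting onto the sphere with center $\pi(c)\ne0$ that passes through the origin. Choose $q:=-Le$, with $L>0$ so large that $Q\cup h([0,s_0])\subset q+C$. Define
$$Z:=\{g\ge0\}\cap(q+C),\qquad A:=Z\cap\{\ell\le\beta\}.$$
The set $A$ is compact and contains $D$. Put $R(z):=z$ for $z\in A$. For $z\in Z\setminus A$, let $R(z)$ be the point of the segment $[q,z]$ at which $\ell=\beta$. Then $R:Z\to A$ is continuous and $R(z)\le z$, so $Z=A+C$.

A point $z\in Z$ with $g(z)>0$ is not efficient. Indeed, it differs from $q$ because $g(q)=-L$, and it can be moved slightly toward $q$ within $Z$. Together with (8), this gives
$$\operatorname{Min}A=\big(\{g=0\}\cap(q+C)\big)\setminus\big(\,]0,1]c\,\big).$$
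This set contains $Q$, and its image under $\pi$ misses $\pi(c)$. Radial projection from $\pi(c)$ proves (a).

*Step 4. Descent paths.*

Let $v,v'\in A$, $v\le y$ and $v'<y$. We first find a continuous path $\psi:[0,1]\to Z$ with $\psi(0)\le v$ and $\psi(t)<y$ for $t>0$. Put $w_t:=v+t(y-v)$. If $w_t\in\operatorname{int}Z$ for all $t\in\,]0,1]$, take $\psi(t):=w_t-\theta_Z(w_t)e$.

Otherwise, $v\ne y$ and $w_t\notin\operatorname{int}Z$ for some $t\in\,]0,1[$. Since $w_t\in q+\operatorname{int}C$, we have $g(v)=g(w_t)=0$. By (8), $v,w_t\in D$. Hence $y=\lambda c$, and $\lambda>1$ because $y\in\operatorname{int}Z$. By (7), we can take $\psi(t):=h(ts_1)$ for a small $s_1>0$.

Choose $\delta>0$ such that $\psi(1)<y-\delta e$ and $v'<y-\delta e$. Continue $\psi$ along the segment to $y-\delta e$, and then along the segment to $v'$. Both segments lie in $Z\cap(y-\operatorname{int}C)$. Composing the resulting path with $R$ gives a descent path in $A$.

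*Step 5. Proof of* (b).

Since $g(c)=0$, we have $c\in\operatorname{WMin}A$. Suppose that $c\in\operatorname{Min}_\Phi A$. As $0\in A$, we obtain $-c\in C-\Phi$, and hence $c\in\Phi$. By (7) there is $a\in A$ with $a<2c$. Then $c-a=(2c-a)-c\in C_\Phi$, so efficiency gives $a-c\in C_\Phi$. Thus $2c-a\in(\Phi-C)\cap\operatorname{int}C$, contradicting (5). □

## 5 Set-valued optimization problems

We return to the ordered normed space $Y$ of Sect. 2. Let $S$ be a nonempty convex subset of a real linear space $X$, and let $F:S\to2^Y$ have nonempty values. Consider the problem
$$\text{(SVOP)}\qquad\text{Minimize }F(x)\text{ with respect to }C,\quad\text{subject to }x\in S.$$
Writing $F^{-1}(B):=\{x\in S\mid F(x)\cap B\ne\emptyset\}$, its efficient solution set is
$$\operatorname{Eff}(S\mid F):=F^{-1}(\operatorname{Min}F(S)).$$
A function $\varphi:[0,1]\to Y$ is *$C$-upper semicontinuous* if $\{t\mid\varphi(t)<w\}$ is open in $[0,1]$ for every $w\in Y$. We consider two hypotheses.

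**(H1)** For all $(x,v),(x',v')\in\operatorname{gr}F$ and $y\in Y$ with $v\le y$ and $v'<y$, the map $t\mapsto F((1-t)x+tx')$ has a $C$-upper semicontinuous selection $\varphi$ on $[0,1]$ such that $\varphi(0)\le v$, $\varphi(1)\le v'$ and $\varphi(t)<y$ for $t\in\,]0,1[$.

**(H2)** $X$ is a Hausdorff topological linear space, $F$ is upper semicontinuous with compact values, and $F^{-1}(y-C)$ is compact for every $y\in Y$.

*Remark 5.1* For $C=\mathbb R^n_+$, (H1) is the hypothesis of Theorem 4.1 and Proposition 4.1 of Popovici (2007), and (H2) is the additional hypothesis of Corollary 4.3 of that paper. Condition (H1) implies that $F$ is explicitly $C$-quasiconvex, that is,
$$(F(x)+C)\cap(F(x')+\operatorname{int}C)\subset F((1-t)x+tx')+\operatorname{int}C$$
for all $x,x'\in S$ and $t\in\,]0,1[$. This inclusion alone puts no restriction on $F(S)$, since every constant map satisfies it.

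**Theorem 5.1** *Assume that $F$ satisfies* (H1) *and that $F(S)$ has compact sections. Then $\operatorname{Min}F(S)$ is nonempty, arcwise connected and locally arcwise connected. If $F$ satisfies* (H1) *and* (H2)*, these conclusions hold and $\operatorname{Eff}(S\mid F)$ is connected.*

*Proof* Put $A:=F(S)$. Let $y\in A+\operatorname{int}C$, $a\in A(y)$ and $\delta>0$. Apply (H1) with $v=a$ and any $v'\in A$ such that $v'<y$. Since $\varphi(0)<a+\delta e$, we have both $\varphi(t)<a+\delta e$ and $\varphi(t)<y$ for small $t>0$. Thus $A$ is weakly shaded, and Theorem 2.1 applies.

Now assume (H2). An upper semicontinuous map with compact values sends compact sets to compact sets. Hence $A(y)=F(F^{-1}(y-C))\cap(y-C)$ is compact for every $y$.

For $m\in\operatorname{Min}A$, put $G(m):=F^{-1}(\{m\})$. Since the values of $F$ are compact,
$$G(m)=F^{-1}(m-C)=\bigcap_{\delta>0}F^{-1}(m+\delta e-C).\tag{9}$$
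Applying (H1) with $v=v'=m$ and $y=m+\delta e$, and then using (9), shows that $G(m)$ is convex.

The sets in the intersection (9) are compact and nested, so any open set containing $G(m)$ contains one of them. It then contains $G(m')$ for all efficient $m'<m+\delta e$, for some $\delta>0$. Thus $G$ is upper semicontinuous with nonempty connected values. Such a map sends connected sets to connected sets (Hiriart-Urruty, 1985), so $\operatorname{Eff}(S\mid F)=G(\operatorname{Min}A)$ is connected. □

**Theorem 5.2** *For a nonempty compact polyhedron $K$, the following assertions are equivalent:*

1° *$K$ is connected.*

2° *$K$ is homotopy equivalent to $\operatorname{Min}F(S)$ for some pair $(Y,C)$ as in Sect. 2 and some $F$ satisfying* (H1) *and* (H2).

3° *Assertion* 2° *holds with a finite-dimensional Lorentz cone, $S=[0,1]$, and a map $F$ with compact semialgebraic graph.*

*Proof* Clearly 3° implies 2°, and 2° implies 1° by Theorem 5.1. If $K$ is connected, take $A$ from Theorem 4.1 and put $F(x):=A$ for $x\in[0,1]$. Then (H2) holds, and the descent paths of $A$ are the selections required in (H1). Finally, $\operatorname{Min}F(S)=A$. □

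For $Y=\mathbb R^n$, we call (SVOP) *Pareto reducible* if
$$F^{-1}(\operatorname{WMin}F(S))=\bigcup_\Phi F^{-1}(\operatorname{Min}_\Phi F(S)),$$
where $\Phi$ ranges over the proper faces of $C$. For the standard cone this is the definition used by Popovici (2007).

**Theorem 5.3** *Let $Y=\mathbb R^n$, $n\ge2$. Assume that $C$ has either finitely many or uncountably many extreme rays, as is the case for every semialgebraic cone. The following assertions are equivalent:*

1° *$C$ is polyhedral.*

2° *$\operatorname{WMin}(F(S)+C)$ is radiant for every $F$ satisfying* (H1).

3° *Problem* (SVOP) *is Pareto reducible for every $F$ satisfying* (H1).

4° *$\operatorname{Min}F(S)$ is contractible for every $F$ satisfying* (H1) *and* (H2).

*Proof* If $C$ is semialgebraic, the extreme points of the base $\{c\in C\mid\ell(c)=1\}$ form a semialgebraic set, which is finite or uncountable.

As shown in the proof of Theorem 5.1, $F(S)$ is weakly shaded under (H1) and has compact sections under (H2). Hence 1° implies 2° and 4° by Proposition 3.2, and 2° implies 3° by Proposition 3.1.

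Suppose that $C$ is not polyhedral. By Lemma 4.1, we may take $c$ and $A$ as in Theorem 4.2. The constant map with value $A$ on $[0,1]$ satisfies (H1) and (H2), and its efficient frontier is not contractible. Thus 4° fails.

To see that 3° fails, put $F(x):=A$ for $0\le x<1$ and $F(1):=\{c\}$. We check (H1). If $x=x'=1$, use the constant selection. Otherwise take a descent path $\varphi$ for $v,v',y$. If $x=1$, replace its initial value by $v=c$. This preserves $C$-upper semicontinuity, because the old initial value was at most $c$. By Theorem 4.2(b), the point $1$ belongs to $F^{-1}(\operatorname{WMin}A)$ but to none of the sets $F^{-1}(\operatorname{Min}_\Phi A)$. □

For a nonpolyhedral cone, radiance may still hold in a particular problem. It then excludes every frontier with nontrivial reduced cohomology.

**Corollary 5.1** *Let $Y=\mathbb R^n$, $n\ge2$. If $F$ satisfies* (H2) *and $\operatorname{WMin}(F(S)+C)$ is radiant, then* (SVOP) *is Pareto reducible, and $\operatorname{Min}F(S)$ is arcwise connected and has the Čech cohomology of a point.*

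*Proof* By (H2) and Lemma 2.1(c), the set $F(S)+C$ is simply shaded with compact sections. Apply Proposition 3.1 and Theorem 3.1. □

*Remark 5.2* Three matters are not settled here. First, we do not know whether the frontier in Theorem 3.1 is always contractible. Second, a cone with a countably infinite set of extreme rays is covered by our counterexamples only when it satisfies the hypothesis of Theorem 4.2. Third, the noncontractible frontiers above come from constant maps with nonconvex values, so they give no counterexamples for single-valued or convex-valued objectives.
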